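# Sharp secant curvature conditions for a family of scaled conjugate gradient methods under the weak Wolfe-Powell line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong convergence theorems for the scaled three-term conjugate gradient family of Bojari and Eslahchi rest on the inequality $s_k^Ty_k\ge\mu\|s_k\|^2$. In this paper, it is determined how far the constant $\mu$ can be lowered to a nonincreasing sequence $\mu_k$. The setting is coercive functions of at least three variables with Lipschitz gradient, and arbitrary weak Wolfe-Powell steps. The property $\lim\|g_k\|=0$ is guaranteed if and only if $\inf\mu_k>0$, and $\liminf\|g_k\|=0$ is guaranteed if and only if $\sum\mu_k=\infty$. The second statement follows from upper and lower bounds that agree up to a constant factor when $\mu_0$ is small relative to the Lipschitz constant. The lower bound is attained by $C^\infty$ functions of three variables, for all Wolfe constants and all members of the family. As a consequence, no nonincreasing parameter sequence makes the modified line search proposed for this family both well defined and sufficient for global convergence.

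*2020 Mathematics Subject Classification.* 90C30, 90C26, 90C60.

*Keywords.* Conjugate gradient method, Nonconvex optimization, Weak Wolfe-Powell line search, Secant curvature, Lower bound.

## 1. Introduction

Consider the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$
where $f$ is continuously differentiable and bounded below. For iterates $x_{k+1}=x_k+\alpha_kd_k$ with $\alpha_k>0$, write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Bojari and Eslahchi [2] proposed to solve (1) by the conjugate gradient (CG) family *STTCGF*, in which $d_0=-g_0$ and
$$d_{k+1}=-\tau_1g_{k+1}+\frac{\tau_1g_{k+1}^Ty_k-\tau_2c_k\|y_k\|^2-\tau_3g_{k+1}^Ts_k}{d_k^Ty_k}\,d_k-\tau_1c_ky_k.\tag{2}$$
Here $c_k=g_{k+1}^Ts_k/s_k^Ty_k$, $0<\tau_1\le1$ and $\tau_2,\tau_3\ge0$. The member $(1,0,0)$ is the three-term method of Zhang, Zhou and Li [13]. The steps satisfy the weak Wolfe-Powell (WWP) conditions
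$$f_{k+1}\le f_k+\sigma_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma_2g_k^Ts_k,\tag{3}$$
where we allow any $0<\sigma_1<\sigma_2<1$.

Both theorems of [2] that assert $\lim\|g_k\|=0$ are derived from
$$s_k^Ty_k\ge\mu\|s_k\|^2,\qquad\mu>0.\tag{4}$$
This inequality holds for uniformly convex functions. For general functions, a modified line search (M-WWP) is introduced in [2] to enforce it, following [1, 12]. The cautious update of Li and Fukushima [7] tests a similar inequality. It is therefore natural to ask how much of (4) is needed. We study the condition
$$\lambda_k:=\frac{s_k^Ty_k}{\|s_k\|^2}\ge\mu_k.\tag{5}$$
For $\tau_2>0$, the direction bound of [2] and the Zoutendijk lemma [9] give $\liminf\|g_k\|=0$ when $\sum\mu_k^4=\infty$.

On the other hand, some condition is necessary. When $g_{k+1}^Ts_k=0$, the family reduces to the Hestenes-Stiefel (*HS*) method [6], and equally to the Polak-Ribière-Polyak (*PRP*) method [10]. Powell [11] showed that this method can oscillate near a line without approaching a stationary point, which motivated the truncation analyzed in [5]. Dai [3] gave a further example, for small $\sigma_1$. Recently, Diao [4] obtained planar examples for all Wolfe constants. They also cover BFGS and use first local minimizers, but their iterates are unbounded. In these examples $\lambda_k$ decays geometrically, so they leave a wide gap below the sufficient condition above.

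We close this gap for nonincreasing sequences $\mu_k$ and $n\ge3$. Let $L$ be the Lipschitz constant of the gradient and $\Delta$ a bound on $f(x_0)-\inf f$. The contributions are the following:

- Under (3) and (5), $\min_{k\le K}\|g_k\|^2$ is at most a constant times $L^2\Delta/(L+\sum_{k<K}\mu_k)$.
- For every nonincreasing sequence with $\mu_0/L$ small, this order is attained by a coercive $C^\infty$ function on $\mathbb R^3$, also for $K=\infty$. In particular, *HS* and *PRP* can fail with bounded level sets for every pair of Wolfe constants.
- For every sequence $\mu_k\to0$, there is a planar example with Lipschitz gradient in which (5) holds and $\limsup\|g_k\|>0$.
- The M-WWP line search is not well defined, and no nonincreasing schedule of its parameter repairs it.

As in [3, 4, 8, 11], we prescribe the iterates first and interpolate a function afterwards. The new ingredient is an exact six-step cycle that translates the iterates without changing the secant curvatures, so that it can be repeated as often as desired.

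Section 2 gives two properties of the family. The upper bound is proved in Section 3 and the lower bound in Section 4. Section 5 treats strong convergence, and Section 6 treats the M-WWP line search.

## 2. The family and its properties

A *run* is an infinite sequence generated by (2) and (3) with $g_k\ne0$ for all $k$. Let $\theta_k$ be the angle between $-g_k$ and $d_k$. If $d_k$ is a descent direction, then (3) gives $\lambda_k>0$.

**Proposition 2.1.** *If $\lambda_k>0$, $g_{k+1}\neq0$ and $\|y_k\|\le L\|s_k\|$, then*
$$\cos\theta_{k+1}\ge\frac{\lambda_k}{ML},\qquad M=3+\frac12\sqrt{\frac{\tau_2}{\tau_1}}+\frac12\sqrt{\frac{\tau_3}{\tau_1L}}.\tag{6}$$

*Proof.* Put $g=g_{k+1}$, $d=d_{k+1}/\tau_1$ and $\hat\tau_j=\tau_j/\tau_1$, and drop the index $k$. Then
$$d=-g+\frac{(g^Ty)s-(g^Ts)y}{s^Ty}-\hat\tau_2c\frac{\|y\|^2}{s^Ty}s-\hat\tau_3cs,$$
and hence
$$D:=-g^Td=\|g\|^2+\hat\tau_2c^2\|y\|^2+\hat\tau_3c^2s^Ty.$$
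Thus $\|g\|^2\le D$, and the arithmetic-geometric mean inequality gives
$$\hat\tau_2|c|\|y\|\|g\|\le\tfrac12\sqrt{\hat\tau_2}\,D,\qquad \hat\tau_3|c|\sqrt{s^Ty}\,\|g\|\le\tfrac12\sqrt{\hat\tau_3}\,D.$$
Since $\|s\|\|y\|/s^Ty\le L/\lambda$, we obtain
$$\|g\|\|d\|\le D\Big(1+\frac{2L}\lambda+\frac{\sqrt{\hat\tau_2}}2\frac L\lambda+\frac12\sqrt{\frac{\hat\tau_3}\lambda}\Big).$$
As $\lambda\le L$, the bracket is at most $ML/\lambda$. □

Our examples are built from nonzero vectors that satisfy $d_0=-g_0$ and
$$g_{k+1}^Td_k=0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad\beta_k=\frac{g_{k+1}^Ty_k}{\|g_k\|^2}.\tag{7}$$

**Proposition 2.2.** *Suppose that (7) holds, that each $s_k$ is a positive multiple of $d_k$, that $\nabla f(x_k)=g_k$, and that the first inequality of (3) holds. Then $\{x_k\}$ is a run of every member of the family, for every $\sigma_2$, and $\lambda_k=|g_k^Ts_k|/\|s_k\|^2$.*

*Proof.* From (7), $d_k^Ty_k=-g_k^Td_k=\|g_k\|^2$ and $c_k=0$. Formula (2) does not change when $d_k$ is rescaled, so it returns $\tau_1$ times the direction in (7). The remaining claims follow from $g_{k+1}^Ts_k=0$. □

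We call such a sequence an *orthogonal run*. It is also generated by *HS* and *PRP*, and it satisfies the strong Wolfe conditions. It remains an orthogonal run when $f$ is multiplied by a positive constant.

## 3. Global convergence analysis under the WWP line search

**Assumption 3.1.** *The function $f$ is continuously differentiable, $f(x_0)-\inf f\le\Delta<\infty$, and $\nabla f$ is $L$-Lipschitz on $\Omega=\{x:f(x)\le f(x_0)\}$.*

The next proof keeps $\lambda_k$ where the Zoutendijk argument uses $L$. It is close in spirit to Powell's analysis of exact line searches [11].

**Theorem 3.2.** *Under Assumption 3.1, every run satisfies, for all $K\ge0$,*
$$\min_{0\le k\le K}\|g_k\|^2\le\frac{M^2}{\sigma_1(1-\sigma_2)}\cdot\frac{L^2\Delta}{L+\sum_{k<K}\lambda_k}.\tag{8}$$
*In particular, $\sum\lambda_k=\infty$ implies $\liminf\|g_k\|=0$. Moreover, $\inf\lambda_k>0$ implies $\lim\|g_k\|=0$.*

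*Proof.* The second inequality of (3) gives $\lambda_k\|s_k\|\ge(1-\sigma_2)\|g_k\|\cos\theta_k$. Put $\lambda_{-1}=L$, so that (6) also holds for $\theta_0=0$. The first inequality of (3) then yields
$$f_k-f_{k+1}\ge\sigma_1(1-\sigma_2)\frac{\|g_k\|^2\cos^2\theta_k}{\lambda_k}\ge\frac{\sigma_1(1-\sigma_2)}{M^2L^2}\,\|g_k\|^2\,\frac{\lambda_{k-1}^2}{\lambda_k}.\tag{9}$$
Since $\lambda_{k-1}^2/\lambda_k\ge2\lambda_{k-1}-\lambda_k$ and $\lambda_K\le L$, we have
$$\sum_{k=0}^K\frac{\lambda_{k-1}^2}{\lambda_k}\ge L+\sum_{k=0}^{K-1}\lambda_k.$$
Summing (9) proves (8). If $\inf\lambda_k>0$, then (9) gives $\sum\|g_k\|^2<\infty$. □

The last assertion of the theorem is the one obtained from (4) in [2].

## 4. A matching lower bound

**Theorem 4.1.** *For every $\sigma_1\in(0,1)$ there is $\gamma>0$ with the following property. Let $L,\Delta>0$, and let $\gamma L\ge\mu_0\ge\mu_1\ge\dots\ge0$ be summable. Then there are a coercive $f\in C^\infty(\mathbb R^3)$ with $L$-Lipschitz gradient and an orthogonal run such that $f(x_0)-\min f\le\Delta$, $\inf\|s_k\|>0$, and*
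$$\lambda_k\ge\mu_k,\qquad\|g_k\|^2\ge\gamma\,\frac{L^2\Delta}{L+\sum_{j\ge0}\mu_j}\qquad\text{for all }k\ge0.\tag{10}$$
*Each step ends at a strict local minimizer of $f$ on its search line.*

Write $x=(u,v,w)$ and $e_1=(1,0,0)$, and let $a>0$ be small. For $h>0$, we say that a pair $(g,d)$ is *in state $h$* if
$$g=(0,1,a),\qquad d=-g+\|g\|^2h^{-1}e_1.$$
Recursion (7) does not involve step lengths. We therefore construct the gradients and directions first, and the steps second.

**Lemma 4.2.** *For every sufficiently small $a>0$ there are smooth functions $b_j,\pi_j,D_j\in\mathbb R$ and $\xi_j\in\mathbb R^2$ of $(h,q)$ near $(0,1)$, $1\le j\le7$, with the following properties. For $h>0$, the vectors*
$$g_j=(\pi_j,1,b_j),\qquad d_j=(D_j/h,\ \xi_j)$$
*satisfy (7) and lead from state $h$ at $j=1$ to state $qh$ at $j=7$. Moreover, $\pi_j=O(h)$ and $D_1,D_2,D_3>0>D_4,D_5,D_6$.*

*Proof.* Fix $b_1=b_4=b_7=a$, regard the other $b_j$ as variables, and put $z_j=(1,b_j)$. State $h$ means $\pi_1=0$, $D_1=1+a^2$ and $\xi_1=-z_1$. Recursion (7) reads
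$$\pi_{j+1}=-h\,\frac{z_{j+1}^T\xi_j}{D_j},\qquad D_{j+1}=\beta_jD_j-h\pi_{j+1},\qquad\xi_{j+1}=\beta_j\xi_j-z_{j+1}.$$
At $h=0$ we have $\beta_j=b_{j+1}(b_{j+1}-b_j)/(1+b_j^2)$. All quantities are therefore smooth near $h=0$ wherever these $\beta_j$ are nonzero.

If $\xi_6=0$, then $\pi_7=0$ and $(g_7,d_7)$ is in state $hD_1/D_7$. Hence it suffices to solve
$$\Phi:=(D_1/D_7,\ -\xi_6/D_6)=(q,0,0).$$

At $h=0$, put $\omega_j=1/D_j$. Then $\omega_{j+1}=\omega_j/\beta_j$ and
$$\xi_j/D_j=-\sum_{i\le j}\omega_iz_i.\tag{11}$$
Explicitly,
$$\omega_1=\frac1{1+a^2},\qquad\omega_2=\frac1{b_2(b_2-a)},\qquad\omega_3=\frac{(1+b_2^2)\,\omega_2}{b_3(b_3-b_2)}.$$
Define
$$\kappa(b_2,b_3)=-\frac{\omega_4}{\omega_1}=\frac{(1+a^2)(1+b_3^2)\,\omega_3}{a(b_3-a)},\qquad S(b_2,b_3)=\sum_{j=1}^3\omega_jz_j.$$
Since $b_4=b_1$, at $h=0$ we have
$$\Phi=\big(\kappa(b_2,b_3)\kappa(b_5,b_6),\ \ S(b_2,b_3)-\kappa(b_2,b_3)S(b_5,b_6)\big).$$

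Take the base point $b_2=b_5=-1/a$, $b_3=b_6=b$. There
$$\omega_2=\frac{a^2}{1+a^2},\quad\omega_3=\frac a{b(1+ab)},\quad\omega_1z_1+\omega_2z_2=(1,0),\quad\kappa=\frac{(1+a^2)(1+b^2)}{b(b-a)(1+ab)}.\tag{12}$$
The equation $\kappa=1$ is equivalent to $ab^3=2a^2b^2+ab+1+a^2$. Let $b$ be its unique positive root. Substituting $b=a^{-1/3}B$ shows that $ab^3\to1$ and $ab\to0$ as $a\to0$. With this choice, $\Phi=(1,0,0)$ and $\omega_{j+3}=-\omega_j<0$ for $j=1,2,3$.

Let $\partial_j$ denote differentiation in $b_j$. At the base point,
$$(\partial_3+\partial_6)\Phi=\partial_3\kappa\cdot(2,-S),\qquad\partial_5\Phi=(\partial_2\kappa,-\partial_2S),\qquad\partial_6\Phi=(\partial_3\kappa,-\partial_3S),$$
where $S=(1+\omega_3,\ a/(1+ab))$ and
$$\partial_2\kappa=\frac{a^3}{1+a^2}+\frac a{1+ab},\qquad\partial_2S=\frac{\big(a^3(2+a^2),\,-a^2\big)}{(1+a^2)^2}+\omega_3\,\partial_2\kappa\cdot(1,b),$$
$$\partial_3\kappa=-\frac2{b(1+b^2)}-\frac a{1+ab}-\frac a{b(b-a)},\qquad\partial_3S=-\Big(\frac{\omega_3}b+\frac{a\,\omega_3}{1+ab},\ \frac{a^2}{(1+ab)^2}\Big).$$
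Form the matrix with rows $(2,S)$, $a^{-1}(\partial_2\kappa,\partial_2S)$ and $a^{-1}(\partial_3\kappa,\partial_3S)$, and divide its last column by $a$. As $a\to0$, it tends to
$$\begin{pmatrix}2&1&1\\1&0&0\\-3&0&-1\end{pmatrix},$$
whose determinant is $1$. Also $\partial_3\kappa\neq0$. So for small $a$ the Jacobian of $\Phi$ in $(b_3,b_5,b_6)$ is invertible. Keeping $b_2=-1/a$, the implicit function theorem solves $\Phi=(q,0,0)$ for $(h,q)$ near $(0,1)$. The signs of the $D_j$ persist by continuity. □

We call these six iterations an *$(h,q)$-loop*. Given first coordinates with $u_1<u_2<u_3<u_4>u_5>u_6>u_7$, the corresponding steps are
$$s_j=(u_{j+1}-u_j)\Big(1,\ \frac{h\xi_j}{D_j}\Big),\qquad|g_j^Ts_j|=h\|g_j\|^2\,\frac{u_{j+1}-u_j}{D_j}.\tag{13}$$
Each $s_j$ is a positive multiple of $d_j$.

**Lemma 4.3.** *Given $\sigma_1\in(0,1)$, the number $a$ can be chosen so that the following holds for all small $h>0$. There are first coordinates $u_j(h)=u_j^*+O(h)$, ordered as above, with $u_7(h)=u_1(h)=-1$ and with distinct $u_1^*,\dots,u_6^*\in[-1,1]$, for which the steps of the $(h,1)$-loop satisfy*
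$$\sum_{j=1}^6s_j=(0,-h\zeta(h),0),\qquad1\le\zeta(h)\le3,\qquad r(h):=\frac{h\zeta(h)}{\sum_{j=1}^6|g_j^Ts_j|}\in(\sigma_1,2).\tag{14}$$

*Proof.* If $u_7=u_1$, then $\sum s_j=(0,hE)$ with $E=\sum_j(u_{j+1}-u_j)\xi_j/D_j$. At $h=0$, summation by parts with (11) and $\sum_{j=1}^6\omega_jz_j=0$ gives $E=\sum_{j=1}^6u_j\omega_jz_j$. Choose
$$u_1^*=-1,\qquad u_2^*=-1+a(1+a^2),\qquad u_3^*=a(1+ab),\qquad u_{j+3}^*=-u_j^*.$$
For small $a$ these numbers are distinct and correctly ordered. By (12), at $h=0$,
$$E=(-2+2a^3+2a^2/b,\ 0),$$
$$\sum_{j=1}^6\|g_j\|^2\frac{u^*_{j+1}-u^*_j}{D_j}=2\big[1+u_3^*+(1+b^2)\omega_3(1-u_3^*)\big].$$
As $a\to0$, the first expression tends to $(-2,0)$ and the second to $2$. Fix $a$ so that the limiting values of $\zeta$ and $r$ at $h=0$ satisfy the inequalities in (14) strictly.

The second component of $E$ is affine in $u_2$, with coefficient $\omega_2b_2+O(h)\ne0$. Changing $u_2$ by $O(h)$ therefore makes it vanish for small $h>0$, and (14) follows by continuity. □

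*Proof of Theorem 4.1.* Fix $a$ as in Lemma 4.3, and fix $q<1$ close enough to $1$ for Lemma 4.2. Fix $\eta>0$ with $10\eta<\min_{i\ne j}|u_i^*-u_j^*|$, the minimum being over $1\le i,j\le6$. Put $h_i=h_0q^i$, where $h_0$ is small. Let $N_i$ be any integers with
$$N_ih_i\ge(i+1)^{-2},\qquad\sum N_ih_i<\infty.$$
The constants in $O(\cdot)$ below depend only on $\sigma_1$, and not on $h_0$, $i$ or the $N_i$.

**1) The iterates.** The indices $k\ge1$ are divided into stages $i=0,1,\dots$, each with two phases:

- phase $2i$ consists of $N_i$ consecutive $(h_i,1)$-loops;
- phase $2i+1$ consists of one $(h_i,q)$-loop.

By Lemma 4.2, these loops join into one solution of (7). Give the $j$th point ($1\le j\le6$) of every loop in phase $\nu\in\{2i,2i+1\}$ the first coordinate
$$u_j(h_i)+(\nu\bmod4)\,\eta.$$
This determines all steps through (13). Their lengths lie between two positive constants. In stage $i$, their last two components are $O(h_i)$, and $|g_k^Ts_k|/h_i$ lies between two positive constants.

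For a step starting in stage $i$, prescribe
$$f_k-f_{k+1}=r(h_i)\,|g_k^Ts_k|.$$
Then the first inequality of (3) holds.

If $x_k$ and $x_{k+6}$ both belong to phase $2i$, then (14) gives
$$x_{k+6}-x_k=(0,-h_i\zeta(h_i),0),\qquad f_{k+6}-f_k=-h_i\zeta(h_i).$$
So the $u$- and $w$-coordinates, the difference $f_k-v_k$ and the gradient $g_k$ are $6$-periodic within that phase. Consequently $w_k$ and $f_k-v_k$ vary by only $O(h_i)$ during stage $i$, however large $N_i$ is. Both sequences therefore converge. Take $v_1=0$, and choose $w_1$ and $f_1$ so that both limits are zero. Then
$$|w_k|+|f_k-v_k|=O(h_i)\quad\text{in stage }i.\tag{15}$$

To start the run, put $x_0=x_1-e_1$, $g_0=-h_0e_1$ and $f_0=f_1+h_0$. With $d_0=-g_0$, recursion (7) puts $(g_1,d_1)$ in state $h_0$, as required. This step satisfies (3) and has $\lambda_0=h_0$. We count it in stage $0$.

**2) Separation.** Let $I_i$ be the smallest interval containing the coordinates $v_k$, $k\ge1$, of stage $i$. Let $t_i$ be the first of these coordinates. Then $t_i-t_{i+1}=N_ih_i\zeta(h_i)+O(h_i)$, and $I_i$ lies within $O(h_i)$ of $[t_{i+1},t_i]$. If $h_0$ is small, $I_{i+2}$ thus lies below $I_i$ at a distance of at least $\frac12(i+2)^{-2}$.

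Choose smooth cutoffs $\phi_i(v)$ that equal $1$ near $I_i$, are supported within $\frac15(i+2)^{-2}$ of $I_i$, and satisfy $|\phi_i^{(m)}|\le C_m(i+2)^{2m}$ for all $m$. Distinct cutoffs whose indices have the same parity have disjoint supports.

Give the $j$th point of a loop in phase $\nu$ the *label* $p=(j,\nu\bmod4)$. There are 24 labels, and each occurs only in stages of one parity. All points of stage $i$ with label $p$ share the same data
$$(u,w)=(u_{ip},w_{ip}),\qquad g=(\pi_{ip},1,b_{ip}),\qquad f-v=\rho_{ip}.$$
By the two lemmas and (15),
$$(u_{ip},w_{ip},\pi_{ip},b_{ip},\rho_{ip})=(\bar u_p,0,0,\bar b_p,0)+O(h_i).\tag{16}$$
Here the 24 numbers $\bar u_p=u_j^*+(\nu\bmod4)\eta$ are distinct. The number $\bar b_p$ is $b_j(0,1)$ for even $\nu$ and $b_j(0,q)$ for odd $\nu$.

**3) The function.** Fix smooth cutoffs $\chi_p(u,w)$ that equal $1$ near $(\bar u_p,0)$ and have disjoint compact supports in $\{|u|<3/2\}$. For small $h_0$, $\chi_p=1$ near every $(u_{ip},w_{ip})$. Define
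$$Q_p=\bar b_pw+\tfrac12(u-\bar u_p)^2,$$
$$Q_{ip}=\rho_{ip}+\pi_{ip}(u-u_{ip})+b_{ip}(w-w_{ip})+\tfrac12(u-u_{ip})^2,$$
$$F(u,v,w)=v+\sum_p\chi_p(u,w)\Big[Q_p+\sum_i\phi_i(v)(Q_{ip}-Q_p)\Big].$$
The inner sum runs over the stages that use the label $p$.

By (16), $Q_{ip}-Q_p$ is affine with coefficients $O(h_i)$. Since $\sum_ih_i(i+2)^{2m}<\infty$ for every $m$, the series converges uniformly together with all its derivatives. So $F\in C^\infty$, and the $C^2$ norm of $F-v$ is bounded independently of the $N_i$.

Near an iterate of stage $i$ with label $p$, we have $F=v+Q_{ip}$. Hence $F$ has the prescribed value and gradient there, and its Hessian is $e_1e_1^T$. Every step has a nonzero first component, so its endpoint is a strict local minimizer on the search line.

Two additions complete the function. First add
$$\chi_0(x)\,[f_0+g_0^T(x-x_0)-v],$$
where $\chi_0$ is a cutoff that equals $1$ near $x_0=(-2,0,w_1)$ and is supported within distance $1/2$ of it. This fits the data at $x_0$. Then add
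$$\psi(|u|-3)+\psi(|w|-1)+\psi(\underline v-v),\qquad\underline v=\inf_kv_k-1.$$
Here $\psi$ is a fixed smooth function with $\psi=0$ on $(-\infty,0]$, $0\le\psi''\le1$, and $\psi''=1$ on $[1,\infty)$.

The resulting function $\hat f$ is smooth and coercive, and $\{x_k\}$ is an orthogonal run for it. Now fix $h_0<1$ small enough for all of the above. There are positive constants $A_1,A_2,A_3$, depending only on $\sigma_1$, such that
$$\|\nabla^2\hat f\|\le A_1,\qquad\hat f(x_0)-\min\hat f\le A_2\sum N_ih_i,\qquad\lambda_k\ge A_3q^i\ \text{ in stage }i.$$
Also, $\|g_k\|\ge h_0$ for all $k$.

**4) The choice of $N_i$.** Put $\hat\mu_k=A_1\mu_k/L$. If $\gamma\le A_3/A_1$, then $\hat\mu_k\le A_3$. Let $n_i$ be the number of indices with $A_3q^{i+1}<\hat\mu_k\le A_3q^i$, and take
$$N_i=n_i+\lceil h_i^{-1}(i+1)^{-2}\rceil.$$
A step of stage $i$ has index $k\ge n_0+\dots+n_{i-1}$. Since $\hat\mu_k$ is nonincreasing, this gives $\hat\mu_k\le A_3q^i\le\lambda_k$. Furthermore, $\sum n_iq^i\le(A_3q)^{-1}\sum\hat\mu_k$. Therefore
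$$\hat f(x_0)-\min\hat f\le G:=A_4\Big(1+\frac1L\sum\mu_k\Big),$$
with $A_4$ depending only on $\sigma_1$.

Finally, put $f(x)=(L/A_1)R^2\hat f(x/R)$ with $R^2=A_1\Delta/(LG)$. The points $Rx_k$ form an orthogonal run for $f$. The gradient of $f$ is $L$-Lipschitz, the initial gap is at most $\Delta$, and the secant curvatures are at least $\mu_k$. The squared gradient norms are at least
$$\Big(\frac{LRh_0}{A_1}\Big)^2=\frac{h_0^2}{A_1A_4}\cdot\frac{L^2\Delta}{L+\sum\mu_k}.$$
So (10) holds with $\gamma=\min\{A_3/A_1,\ h_0^2/(A_1A_4)\}$. □

**Remark 4.4.** Setting $\mu_k=0$ for $k\ge K$ shows that (8) is sharp, up to its constant factor, for each finite horizon. For example, let $\mu\le\gamma L$ and $\epsilon^2\le\gamma L\Delta/2$. Consider the largest $K$ for which the first $K$ steps of a run in $\mathbb R^3$ can satisfy (4) while $\|g_0\|,\dots,\|g_K\|\ge\epsilon$, under Assumption 3.1. Then
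$$\Big\lfloor\frac\gamma2\cdot\frac{L^2\Delta}{\mu\epsilon^2}\Big\rfloor\le K\le\frac{M^2}{\sigma_1(1-\sigma_2)}\cdot\frac{L^2\Delta}{\mu\epsilon^2}.$$
So even while (4) holds, the worst case of every member exceeds the steepest descent bound $O(L\Delta/\epsilon^2)$ by a factor of order $L/\mu$.

## 5. The threshold for strong global convergence

We now show that (4) cannot be replaced by a vanishing lower bound if the conclusion $\lim\|g_k\|=0$ is to be kept.

**Theorem 5.1.** *Let $\sigma_1\in(0,1)$, and let $\mu_k>0$ tend to zero. There are a coercive $f:\mathbb R^2\to\mathbb R$ with Lipschitz gradient and an orthogonal run that satisfies (5) and $\limsup\|g_k\|>0$.*

*Proof.* **1) Directions and gradients.** Let the unit vector $t_k$ arise from $t_{k-1}$ by a rotation through $\vartheta_k$, where $0<|\vartheta_k|\le\pi/4$. For $k\ge1$, take $g_k\perp t_{k-1}$ with $g_k^Tt_k=-\|g_k\|\sin|\vartheta_k|$. The equation $y_k^Tt_{k+1}=0$ then reads
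$$\|g_{k+1}\|\sin|\vartheta_{k+1}|=\|g_k\|\sin(|\vartheta_k|\pm|\vartheta_{k+1}|),\tag{17}$$
with the plus sign exactly when the two angles have the same sign.

Suppose that $y_k^Tt_{k+1}=0$ and that $d_k$ is a positive multiple of $t_k$. Then $d_{k+1}$ from (7) is a positive multiple of $t_{k+1}$, since both are descent directions orthogonal to $y_k\ne0$. This planar observation is also used in [3, 4].

Put $\epsilon_i=2^{-i}\epsilon_0$, with $\epsilon_0$ small. Stage $i$ starts at an index $m=m_i$ with $\|g_m\|=1$, where $m_0=1$. It uses the angles
$$(\vartheta_m,\dots,\vartheta_{m+N+1})=(-1)^i\big(\epsilon_i,\,-\epsilon_i',\,-\tfrac\pi4,\dots,-\tfrac\pi4\big),$$
and $m_{i+1}=m+N+2$. Choose $N=N_i\equiv4\pmod8$ so large that
$$\mu_k\le2^{-i-1}\sup_j\mu_j\quad\text{for }k\ge m_{i+1}.\tag{18}$$
Define the gradient norms by (17). This gives
$$\|g_{m+1}\|=\frac{\sin(\epsilon_i-\epsilon_i')}{\sin\epsilon_i'},\qquad\|g_{m+2}\|=(\cos\epsilon_i'+\sin\epsilon_i')\|g_{m+1}\|,$$
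$$\|g_{k+1}\|=\sqrt2\,\|g_k\|\ \ (m+2\le k\le m+N),\qquad\|g_{m+N+2}\|=\frac{\sin(\pi/4+\epsilon_{i+1})}{\sin\epsilon_{i+1}}\|g_{m+N+1}\|.$$
The last norm exceeds $1$ at $\epsilon_i'=\epsilon_i/2$ and vanishes at $\epsilon_i'=\epsilon_i$. Choose $\epsilon_i'$ in between so that it equals $1$. Then $\sin\epsilon_{i+1}\le\|g_{m+N+1}\|\le\epsilon_i$. The choice $g_0=-(\tan\epsilon_0)t_0$ gives $y_0^Tt_1=0$ and starts the recursion.

The total rotation in stage $i$ is $\pi+O(\epsilon_i)$ modulo $2\pi$. In suitably rotated coordinates $(u,v)$, both $t_{m_i-1}$ and $t_{m_i}$ therefore equal $(-1)^i(1,0)+O(\epsilon_i)$, and $g_{m_i}=(0,-1)+O(\epsilon_i)$.

**2) Points and values.** In stage $i$, take $\|s_{m+1}\|=\|g_{m+1}\|/4$, and $\|s_k\|=\|g_k\|$ for $m+2\le k\le m+N$. The set $W_i=\{x_{m+1},\dots,x_{m+N+1}\}$ then has diameter $O(\epsilon_i)$.

Choose the two remaining step lengths of each stage so that $x_{m_i}$ and $x_{m_i+1}$ have first coordinates
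$$\frac1{i+1}\qquad\text{and}\qquad(-1)^i\Big(4+\frac1{i+1}\Big),$$
respectively. These lengths lie in $[2,7]$. Put $x_0=x_1-3t_0$ and $f_k-f_{k+1}=|g_k^Ts_k|$ for all $k$.

Both $v_k$ and $f_k$ vary by $O(\epsilon_i)$ in stage $i$. After adding constants, both are $O(\epsilon_i)$ there. In stage $i$, the curvature $\lambda_k=\|g_k\|\sin|\vartheta_k|/\|s_k\|$ is at least a constant times $\epsilon_i$. Since also $\lambda_0>0$, (18) gives $\inf_k\lambda_k/\mu_k>0$.

In complex notation, $s_{k+1}=(1\pm\mathrm i)s_k$ for $m+2\le k<m+N$, with one sign throughout the stage. Hence there is a center $z$ with $|x_k-z|=\|g_k\|$ for $m+2\le k\le m+N+1$. Also, $\|g_{m+2}\|/6\le\|s_{m+1}\|\le\|g_{m+2}\|/4$. Comparing distances from $z$ shows that distinct points of $W_i$ satisfy
$$\|x_k-x_l\|\ge\tfrac1{10}\max\{\|g_k\|,\|g_l\|\}.\tag{19}$$

**3) Interpolation.** A value error $\alpha$ and a gradient error $\xi$ at a point can be removed by adding an affine function times a cutoff of radius $R$. The Hessian of this correction is $O(|\alpha|R^{-2}+\|\xi\|R^{-1})$.

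Start from a smooth compactly supported function that equals $-v$ near $[0,1]\times\{0\}$ and vanishes for $|u|\ge3$. The discs of radius $R_i=\frac13(i+2)^{-2}$ about the points $x_{m_i}$ and $x_{m_i+1}$ are pairwise disjoint. We make three kinds of corrections:

- At $x_{m_i}$ the errors are $O(\epsilon_i)$. Remove them with radius $R_i$.
- On the disc about $x_{m_i+1}$, add $f_{m_i+1}=O(\epsilon_i)$ times a cutoff that equals $1$ on the disc of half the radius. For small $\epsilon_0$, this smaller disc contains an $\epsilon_i$-neighborhood of $W_i$.
- At each $x_k\in W_i$, the remaining errors are $f_k-f_{m_i+1}=O(\|g_k\|^2)$ and $g_k$. Remove them with radius $\|g_k\|/30$. These discs are disjoint by (19).

The corrections have uniformly bounded Hessians, their $C^1$ norms tend to zero with $i$, and no point lies in more than two of their supports. Their sum therefore has a Lipschitz gradient.

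Correct the data at the isolated point $x_0$ in the same way, and add $\psi(\|x\|-10)$, with $\psi$ as in Section 4. We obtain a coercive function and an orthogonal run with $\|g_{m_i}\|=1$ for all $i$. Multiplying the function by a large constant gives (5). □

Both examples extend to higher dimensions by adding the squares of the new coordinates. Theorems 3.2, 4.1 (with $L$ large) and 5.1 thus give the following.

**Corollary 5.2.** *Fix $n\ge3$, a member of the family, the Wolfe constants, and a positive nonincreasing sequence $\mu_k$. Consider all runs that satisfy (5), on all coercive functions on $\mathbb R^n$ with Lipschitz gradient.*

*1) They all satisfy $\lim\|g_k\|=0$ if and only if $\inf\mu_k>0$.*

*2) They all satisfy $\liminf\|g_k\|=0$ if and only if $\sum\mu_k=\infty$.*

## 6. The modified WWP line search

For a positive step, the M-WWP conditions of [2] are
$$f_{k+1}\le f_k+\sigma_1g_k^Ts_k-\delta_ke^{-\|s_k\|^2/2},\qquad g_{k+1}^Ts_k\ge\sigma_2g_k^Ts_k+\delta_k\|s_k\|^2e^{-\|s_k\|^2/2},\tag{20}$$
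with a constant $\delta_k=\delta\in(0,1)$. Theorem 4.1 of [2] asserts that such a step always exists, but this is not so. For $f(x)=x^2/2$ and $0<|x_0|\le1$, any step that lowers $f$ has length at most $2$. Hence no step satisfies (20) if $x_0^2/2<\delta e^{-2}$. The difficulty is that the added term in [2] is discontinuous at $\alpha=0$.

The obvious remedy is to let $\delta_k$ decrease to zero. No rate of decrease works.

**Theorem 6.1.** *Let $0<\sigma_1<\sigma_2<1$, and let $\delta_k>0$ be nonincreasing.*

*1) If $\sum\delta_k=\infty$ and $\Omega$ is bounded, then no infinite sequence of steps along descent directions satisfies (20).*

*2) If $\sum\delta_k<\infty$, then there are a coercive $f\in C^\infty(\mathbb R^3)$ with Lipschitz gradient and a run, common to all members of the family, that satisfies (20) at every step and has $\inf\|g_k\|>0$.*

*Proof.* 1) If $B$ is the diameter of $\Omega$, then (20) gives $f_k-f_{k+1}\ge\delta_ke^{-B^2/2}$. Summing contradicts $\inf f>-\infty$.

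2) Apply Theorem 4.1 with $\mu_k=\delta_k$, a large $L$, and the Armijo constant $\sigma'=(1+\sigma_1)/2$. The run has $g_{k+1}^Ts_k=0$, $\ell:=\inf\|s_k\|>0$ and $|g_k^Ts_k|\ge\delta_k\|s_k\|^2$. Multiply $f$ by a constant $A$ with $A(\sigma'-\sigma_1)\ell^2\ge1$ and $A\sigma_2\ge1$. Then $(\sigma'-\sigma_1)|g_k^Ts_k|\ge\delta_k$ and $\sigma_2|g_k^Ts_k|\ge\delta_k\|s_k\|^2$, which imply (20). □

**Remark 6.2.** Condition (5) does work as a restart test, in the spirit of [7]. Keep the line search (3), and set $d_{k+1}=-g_{k+1}$ whenever $\lambda_k<\mu_k$. Suppose that Assumption 3.1 holds and $\sum\mu_k=\infty$.

If there are infinitely many restarts, the first inequality of (9) shows that the gradients tend to zero along them. Otherwise Theorem 3.2 applies from the last restart. In both cases $\liminf\|g_k\|=0$. For a summable nonincreasing $\mu_k$, the test is never triggered on the run of Theorem 4.1, so the guarantee is lost.

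## 7. Conclusion

For the family (2), functions with Lipschitz gradient, and nonincreasing curvature bounds $\mu_k$, we have shown the following:

- For $n\ge3$ and $\mu_0\le\gamma L$, the worst-case value of $\min_{k\le K}\|g_k\|^2$ under WWP steps has order $L^2\Delta/(L+\sum_{k<K}\mu_k)$.
- For $n\ge3$, weak global convergence is guaranteed exactly when $\sum\mu_k=\infty$, and strong global convergence exactly when $\inf\mu_k>0$.
- With a nonincreasing parameter, the M-WWP line search either cannot be continued indefinitely on a bounded level set or admits a nonconvergent run.

The lower bounds concern steps that the line search conditions allow. We do not claim that a particular implementation selects them. The threshold for weak convergence is not determined here for $n=2$ or for nonmonotone sequences $\mu_k$.
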